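# Optimal log-linear convergence rates on quadratic functions under arbitrary bounded multiplicative noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The scale-invariant (1+1)-ES converges log-linearly on the sphere under independent multiplicative noise that is bounded away from zero. We ask for the best possible rate when only the range of the noise is known, so that the noise may be biased, frozen or adversarial.

Suppose that, up to an increasing transformation, the fitness lies between two known quadratic forms $A\preceq B$ centered at the optimum, and let $D=\det\frac{A+B}{2}/\sqrt{\det A\det B}$. We give a deterministic algorithm that uses only duels between two points and has rate $1/D$ per evaluation, up to polynomial factors. Once $D$ exceeds an absolute constant, this is optimal among duel algorithms, and no algorithm beats $1/\sqrt D$, again up to such factors.

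For a quadratic multiplied by noise in a fixed range $[m,M]$, $0<m<M$, the bounds match over all algorithms: the optimal rate in dimension $d$ is $\big(2\sqrt{mM}/(m+M)\big)^{d+o(d)}$. A parameter-free comparison-based algorithm attains this rate asymptotically at any well-separated nondegenerate global minimum of value zero. The worst-case rate of the (1+1)-ES is exponentially smaller. We count evaluations only, and the optimal algorithms are not computationally efficient.

**Keywords:** Noisy optimization, Rugged functions, Evolution Strategies, Convergence rates, Lower bounds, Isodiametric inequality.

## 1 Introduction

Errors in a fitness value are not always fresh random draws. Discretization, truncated inner solvers and unmodeled ruggedness cause errors that averaging does not remove. Often only their relative size is known. A basic model on $\mathbb R^d$ is

$$\mathcal F(x)=g_0\big(\|x-x^*\|^\alpha\,\xi\big),\qquad 0<m\le \xi\le M<\infty, \tag{1}$$

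where $g_0$ is strictly increasing, $\alpha>0$, and the optimum $x^*$ is unknown. The noise distorts distances by at most the factor $K=(M/m)^{1/\alpha}$. Let $X_n$ be the point recommended by an algorithm after $n$ evaluations. We say that the algorithm converges log-linearly with rate at least $\gamma>0$ if

$$\limsup_{n\to\infty}\frac1n\ln\|X_n-x^*\|\le-\gamma. \tag{2}$$

Jebalia, Auger and Hansen [1] analyzed multiplicative noise for independent, identically distributed $\xi$. Their algorithm is the scale-invariant (1+1) Evolution Strategy (ES), whose step-size is proportional to the unknown distance to $x^*$. They proved that it converges log-linearly if the support of the noise has a positive infimum, and diverges if that infimum is finite and negative. Their discussion points to a broader observation: ESs appear to converge log-linearly on rugged functions as well.

Since the support alone decides *whether* this algorithm converges, we ask what the support alone says about *how fast* one can converge. Our first question is the best rate that any algorithm can guarantee when nothing but $[m,M]$ is known about $\xi$. Our second question is whether this rate requires the sphere, or knowledge of the distance to the optimum.

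Without noise, log-linear convergence of adaptive ESs is established on large function classes [2, 3]. Much less is known for arbitrary bounded errors. Decock and Teytaud [4] proved linear convergence under a condition like Eq. 1 for an ES with sufficiently dense derandomized sampling. Bazarova, Beznosikov and Gasnikov [5] considered functions between two paraboloids. They halve the error with $(CK\sqrt d)^d$ evaluations, or with $O(d)$ evaluations when $K-1$ is a small multiple of $1/d$, and they ask about general quadratics. For convex functions, simulated annealing runs in polynomial time for errors of relative order $1/d$ [6, 7]. Lower bounds for convex classes, in which the scale $1/\sqrt d$ already appears, are due to Singer and Vondrák [8] and to Risteski and Li [9]. We know of no earlier result that identifies the base of the exponential cost for Eq. 1.

We prove that, for fixed $K>1$, the optimal rate is

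$$\left(\frac{2K}{1+K^2}\right)^{d+o(d)} . \tag{3}$$

It is attained deterministically and with comparisons only. It cannot be improved by a randomized algorithm that sees the fitness values, even when $\xi$ is a fixed function of $x$. In contrast, the worst-case rate of the (1+1)-ES is at most $K^{-d+o(d)}$ for every step-size rule.

Eq. 3 is a special case of a determinant formula for a fitness lying between two arbitrary quadratic forms. In that generality we prove optimality among algorithms based on duels, and optimality up to a factor two in the exponent among all algorithms. For the second question, one parameter-free algorithm attains the same asymptotic rate, up to polynomial factors, whenever the two quadratic bounds hold near a well-separated global optimum.

Section 2 defines the model, and Section 3 examines the (1+1)-ES. Section 4 determines the optimal rate. Section 5 presents the parameter-free algorithm, and a simple ES whose exponent on Eq. 1 is within a factor four of the optimum. Section 6 discusses the results. All proofs are in the appendix.

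### Preliminary notations

Throughout, $d\ge2$, and $C$ is an absolute constant that may change from line to line. The Euclidean norm is $\|\cdot\|$. For a positive definite matrix $A$ we write $\|u\|_A^2=u^TAu$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The closed Euclidean ball with center $z$ and radius $\rho$ is $\mathbb B(z,\rho)$. The volume of the unit ball is $\omega_d$.

## 2 Mathematical model for the fitness function and for the algorithms

### 2.1 Fitness function model

Let $A\preceq B$ be positive definite and let $g$ be strictly increasing on $[0,\infty)$. An evaluation at $x$ returns

$$\mathcal F(x)=g(t)\quad\text{for some } t \text{ with }\quad\|x-x^*\|_A\le t\le\|x-x^*\|_B. \tag{4}$$

The choice of $t$ is the *noise*. It may depend on $x^*$, on the past, and on all points submitted together with $x$. It may not depend on future random draws of the algorithm. The noise is *frozen* if $t$ is a fixed function of $x$. In that case $\mathcal F$ is a deterministic function, which can be discontinuous and can have local minima accumulating at $x^*$.

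Let $\kappa_1,\dots,\kappa_d\ge1$ be the eigenvalues of $A^{-1}B$. We set $K=\max_i\sqrt{\kappa_i}$ and

$$D=D(A,B)=\frac{\det\frac{A+B}2}{\sqrt{\det A\,\det B}}=\prod_{i=1}^d\varphi(\kappa_i),\qquad \varphi(\kappa)=\frac{1+\kappa}{2\sqrt\kappa}. \tag{5}$$

The quantity $\ln D$ is known as the S-divergence of $A$ and $B$ [10]. The function $\varphi$ increases on $[1,\infty)$, and

$$\varphi(c\kappa)\le\sqrt c\,\varphi(\kappa)\ \text{ for } c\ge1,\qquad K\le 2D,\qquad D\le K^d. \tag{6}$$

**Remark 1.** Eq. 1 is the case $A=I$, $B=K^2I$, $g(t)=g_0(mt^\alpha)$, for which $D=\big((1+K^2)/(2K)\big)^d$. Non-proportional pairs arise when the terms of a least-squares problem have different errors. Let $\ell_1,\dots,\ell_d$ be linearly independent linear forms, and let $\mathcal F(x)=\sum_i\xi_i\,\ell_i(x-x^*)^2$ with $0<m_i\le\xi_i\le M_i$. Then $D=\prod_i(m_i+M_i)/(2\sqrt{m_iM_i})$.

### 2.2 Algorithms minimizing Eq. 4

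A *general* algorithm chooses its evaluation points and recommendations from the values seen so far and from its own random seed. A *comparison-based* algorithm sees only the ordering of these values. A *duel* algorithm submits two points at a time, at a cost of two evaluations. It learns only a *winner*, that is, one of the two points whose value is not larger than the other's. By Eq. 4, if $x'$ wins against $x$, then

$$\|x'-x^*\|_A\le\|x-x^*\|_B. \tag{7}$$

Let $\gamma_{\rm all}(A,B)$ be the supremum of the rates $\gamma$ for which some general algorithm satisfies Eq. 2 almost surely, for every $x^*$ with $\|x^*\|_A\le1$ and every noise. The algorithm may know $A$, $B$ and $g$. Define $\gamma_{\rm duel}(A,B)\le\gamma_{\rm all}(A,B)$ in the same way for duel algorithms.

## 3 Motivation: is the (1+1)-ES optimal?

The (1+1)-ES evaluates the offspring $X_n+\sigma_n\mathcal N_n$, where the $\mathcal N_n$ are independent standard Gaussian vectors. It accepts the offspring if its value is strictly smaller than the stored value of the parent $X_n$. Its convergence survives the loss of independence, but its worst-case rate is small.

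**Proposition 1.** *Consider the (1+1)-ES on Eq. 1, with $X_0\ne x^*$.*

1. *If $\sigma_n=\sigma\|X_n-x^*\|$ with $\sigma>0$, then for every noise Eq. 2 holds almost surely with*
$$\gamma=-E\min\{0,\ln(K\|e_1+\sigma\mathcal N_0\|)\}>0,$$
*where $e_1$ is a unit vector.*
2. *There is a noise such that, for every rule choosing $\sigma_n$ from $x^*$ and the past, almost surely*
$$\liminf_n\frac1n\ln\|X_n-x^*\|\ge-(1+\ln K)\,K^{1-d}.$$

Proof: see the appendix.

The noise in part 2 forces the strategy to wait for a single mutation that divides the distance by $K$. An optimal algorithm need not wait for such a point, because it can combine many comparisons between points that are not good themselves.

## 4 Theoretical analysis of the optimal rate

### 4.1 What a duel can exclude

We first enlarge $B$ to $\bar B=(1+1/d)B$, which keeps Eq. 7 valid. In Section 4.1 and in the description of the algorithm, we use linear coordinates in which

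$$A=\operatorname{diag}(a_i),\qquad \bar B=\operatorname{diag}(b_i),\qquad b_i=a_i+1.$$

Then $a_i=1/((1+1/d)\kappa_i-1)$ lies in $[1/(2K^2),d]$, so that

$$\frac{\|u\|}{\sqrt2K}\le\|u\|_A\le\|u\|_{\bar B}\le\sqrt{2d}\,\|u\|. \tag{8}$$

Put $S=\operatorname{diag}\big(2\sqrt{a_ib_i}/(a_i+b_i)\big)$. By Eq. 6, $1/\det S\le\sqrt e\,D$.

**Lemma 1.** *For $z,z'\in\mathbb R^d$, define*
$$o=\frac{z+z'}2,\qquad v_i=\frac{z_i-o_i}{a_i+b_i},\qquad x=o+v,\qquad x'=o-v.$$
*If $x'$ wins the duel against $x$, then $\|x^*-z\|\ge\frac12\|S(z-z')\|$. If $x$ wins, then $\|x^*-z'\|\ge\frac12\|S(z-z')\|$.*

Proof: see the appendix.

A duel therefore excludes one of two equal balls, provided that they are far enough apart. The noise decides which one, so both balls should carry a large share of the remaining candidates for $x^*$. The next lemma finds such a pair for an arbitrary set of candidates. It is the key step of the analysis.

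**Lemma 2 (Two heavy balls).** *Let $\mu$ be an absolutely continuous probability measure on $\mathbb B(0,1)$. Let $0<\rho_0<1$ and*
$$p=\frac{\det S}{33\,\big(1+d\ln((2d+4)/\rho_0)\big)}. \tag{9}$$
*Then at least one of the following holds.*

*(i) Some ball $\mathbb B(z,\rho_0)$ has measure at least $p$.*

*(ii) There are $\rho\in[\rho_0,2d+4]$ and balls $\mathbb B(z,\rho)$, $\mathbb B(z',\rho)$, each of measure at least $p$, with $\frac12\|S(z-z')\|>(1+1/d)\rho$.*

Proof: see the appendix.

### 4.2 An algorithm with rate $1/D$

The algorithm eliminates candidates as in generalized binary search [11]. It works in phases, each of which halves the radius of a ball containing $x^*$. We describe a phase after translating and rescaling this ball to $\mathbb B(0,1/2)$. Set

$$\Gamma=2K\sqrt d,\qquad\rho_0=\frac1{16\Gamma},\qquad N=\left\lceil\frac{d\ln(d/\rho_0)}p\right\rceil,$$

with $p$ from Eq. 9. Start with the candidate set $V=\mathbb B(0,1)$ and an empty list $L$.

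1. Repeat the following $N$ times, stopping early if $V$ has volume zero. Apply Lemma 2 to the uniform measure on $V$.
   - If (i) holds, add $z$ to $L$ and remove $\mathbb B(z,\rho_0)$ from $V$.
   - Otherwise take $z,z',\rho$ from (ii) and play the duel of Lemma 1. Remove $\mathbb B(z,\rho)$ from $V$ if $x'$ wins, and $\mathbb B(z',\rho)$ if $x$ wins.
2. While $L$ contains two points at distance greater than $2(\Gamma+1)\rho_0$, play their duel and delete the loser.
3. Return any point of $L$ as the new center. If $L$ is empty, return $0$.

**Theorem 1 (Achievable rate).** *Let $A\preceq B$, $x_0$ and $R_0$ be given, with $\|x_0-x^*\|_A\le R_0$. Each phase of this deterministic duel algorithm uses at most $Cd^2\ln^2(2dK)\,D$ evaluations. For every $g$ and every noise, the center $c_k$ after $k$ phases satisfies*
$$\|c_k-x^*\|_A\le 2K\sqrt d\,R_0\,2^{-k}. \tag{10}$$
*In particular,*
$$\gamma_{\rm duel}(A,B)\ge\frac1{Cd^2\ln^2(2dK)\,D}.$$

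Proof: see the appendix.

### 4.3 Limits on the rate

As in [8, 9], we draw the optimum at random and hide it behind the noise. Two further ingredients are needed. The construction must be repeated at every scale, and the random optimum must have a law that yields the exact exponent. For duels, this law is Gaussian with covariance proportional to $A^{-1}-B^{-1}$, and the noise imitates the harmonic mean of $A$ and $B$.

**Theorem 2 (Speed limit).** *Consider one of the following cases.*

*(a) The algorithm is a duel algorithm, $A\preceq B$ are arbitrary, and $\Delta=D$.*

*(b) The algorithm is general, $A\preceq B$ are arbitrary, and $\Delta=D^{1/2}$.*

*(c) The algorithm is general, $B=K^2A$, and $\Delta=D^{1-1/d}$.*

*Assume that $\Delta\ge22$. The algorithm may be randomized and may know $A$, $B$ and $g$. Then there are an optimum with $\|x^*\|_A\le1$ and a noise such that, almost surely,*
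$$\liminf_n\frac1n\ln\|X_n-x^*\|\ge-\frac{176\ln(4dK)}{\Delta}.$$
*In cases (b) and (c) the noise is frozen.*

Proof: see the appendix.

Together, the two theorems answer our first question.

**Corollary 1 (Optimal rate).**

1. *If $D\ge22$, then $\gamma_{\rm duel}$ equals $1/D$ up to a factor polynomial in $d$ and $\ln K$.*
2. *If $B=K^2A$ and $D^{1-1/d}\ge22$, then $\gamma_{\rm all}$ equals $\big(2K/(1+K^2)\big)^d$ up to a factor polynomial in $d$ and $K$. In particular, Eq. 3 holds for every fixed $K>1$.*
3. *Along any sequence of pairs $A\preceq B$ with $d\to\infty$, the cost $1/\gamma_{\rm all}$ is bounded by a polynomial in $d$ if and only if $D$ is. For Eq. 1, this happens if and only if $\ln K=O(\sqrt{\ln d/d})$.*

Proof: see the appendix.

## 5 Log-linear convergence with less knowledge or less computation

### 5.1 Unknown metric, unknown noise level and local bounds

The algorithm of Theorem 1 needs $A$, $B$ and an initial ball. None of these is needed for the asymptotic rate, and the quadratic bounds need only hold near the optimum. Assume that, for some $r_0>0$, every evaluation satisfies

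$$\begin{aligned}\mathcal F(x)&\ge g\big(\min\{\|x-x^*\|_A,\,r_0\}\big)&&\text{for all }x,\\ \mathcal F(x)&\le g\big(\|x-x^*\|_B\big)&&\text{if }\|x-x^*\|_B\le r_0.\end{aligned} \tag{11}$$

Away from $x^*$, this only requires the fitness to stay above a level that is strictly worse than the optimum.

**Theorem 3 (A parameter-free algorithm).** *There is a deterministic comparison-based algorithm, depending only on $d$, with the following property. Whenever Eq. 11 holds for some $x^*$, $A\preceq B$, $g$ and $r_0$, the best-ranked point $X_n$ satisfies Eq. 2 with*
$$\gamma=\frac1{Cd^2\ln^4(2dD)\,D}.$$

Proof: see the appendix.

The proof combines Theorem 1 with identification by enumeration [12] and with time-sharing in the manner of Levin [13].

**Remark 2.** Let $\mathcal F=g_0(f\xi)$ with $0<m\le\xi\le M$. Suppose that $f(x^*)=0$, that $f$ is twice differentiable at $x^*$ with positive definite Hessian $2H$, and that $f$ has a positive lower bound outside every neighborhood of $x^*$. For any $\eta\in(0,1)$, Eq. 11 then holds with $A=(1-\eta)mH$, $B=(1+\eta)MH$, $g(t)=g_0(t^2)$ and a small $r_0$. The rate is therefore at least $\big(2\sqrt{mM}/(m+M)\big)^d$, up to a factor polynomial in $d$ and $\ln(M/m)$, whatever the Hessian. By Theorem 2(c), the base cannot be improved even for a quadratic $f$ with known Hessian.

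### 5.2 A simple evolution strategy

Part of the gain over the (1+1)-ES is available with $O(d)$ arithmetic operations per evaluation. We use rescaled mutations, an idea of Rechenberg analyzed by Beyer [14], together with a fixed set of directions, in the spirit of [4].

Consider Eq. 1. Draw $u_1,\dots,u_\lambda$ once, independently and uniformly on the unit sphere, and put $\delta=1/(8dK)$. The state consists of a parent $X$ and a mutation length $r$. In each generation, evaluate the points $X+ru_i$, let $u$ be the direction of a best-ranked one, and update

$$X\leftarrow X+\delta ru,\qquad r\leftarrow(1-\delta^2)r. \tag{12}$$

**Theorem 4 (Rescaled mutations).** *Let $\beta=\sqrt{2K^2-1}/K^2$, $0<\eta<1$, and*
$$\lambda=\big\lceil15d\,\beta^{1-d}\big(d\ln(3dK)+\ln(1/\eta)\big)\big\rceil.$$
*With probability at least $1-\eta$ over the directions, the following holds for every $x^*$ and every noise in Eq. 1. If $\|X-x^*\|\le r$ initially, then this remains true in all generations, and the rate is at least $\delta^2/\lambda$. Moreover, $\beta^{-d}\le D^4$.*

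Proof: see the appendix.

## 6 Discussion

In [1], the support of the noise decides between convergence and divergence. Here the support also determines the best guaranteed speed. For a quadratic, each dimension multiplies the cost by the ratio of the arithmetic mean to the geometric mean of $m$ and $M$. This ratio tends to infinity as $m$ approaches zero, the critical value found in [1].

The three kinds of algorithm in this paper have different bases of the exponential on Eq. 1. The last column below uses $\alpha=2$ and the range $[0.5,1.5]$ from the experiments of [1].

| Algorithm | Base of the worst-case rate | Example |
|---|---|---|
| (1+1)-ES, any step-size rule | at most $1/K$ | 0.577 |
| ES of Eq. 12 | at least $\sqrt{2K^2-1}/K^2$ | 0.745 |
| Best possible | $2K/(1+K^2)$ | 0.866 |

For weak noise the difference is qualitative. At $K=1+1/\sqrt d$, the worst-case rate of the (1+1)-ES is $e^{-\Omega(\sqrt d)}$, while the other two rates are inverse polynomial. By Theorem 4 and Corollary 1, rescaled mutations have polynomial cost on Eq. 1 whenever any algorithm does.

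The analysis has four limitations.

1. Only evaluations are counted. The algorithm of Theorem 1 manipulates volumes of complicated sets. Whether a computationally efficient algorithm can reach the optimal base is open.
2. Theorem 3 is asymptotic. It gives no bound on the time needed to reach the final rate.
3. When $B$ is not proportional to $A$, the cost for general algorithms is only located between $D^{1/2}$ and $D$, up to polynomial factors. We do not claim that duels are optimal in that case.
4. The noise is bounded, vanishes at the optimum, and is treated as a worst case. Theorem 2 says nothing about algorithms that may rely on independent noise.

## Appendix

**Standard facts.** We use three classical results.

- *The isodiametric inequality* [15]. A measurable subset of $\mathbb R^d$ of diameter at most $2\rho$ has volume at most $\omega_d\rho^d$.
- *The strong law for martingales* [16]. If a martingale $M_n$ has increments with uniformly bounded second moments, then $M_n/n\to0$ almost surely.
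- *The measure of a cap.* A cap of angular radius $\vartheta\le\pi/2$ on the unit sphere has normalized measure $\operatorname{cap}(\vartheta)$ with
$$\frac{\sin^{d-1}\vartheta}{2d}\le\operatorname{cap}(\vartheta)\le\frac{\sin^{d-1}\vartheta}2. \tag{13}$$
Indeed, its area lies between the areas of its base disc and of the hemisphere over that disc, and $\omega_d\le2\omega_{d-1}$.

We also use the following identity, obtained by completing the square. For real numbers $o,v,y$ and $0<a<b$,

$$a(o-v-y)^2-b(o+v-y)^2=\frac{4ab\,v^2}{b-a}-(b-a)(y-z)^2,\qquad z=o+\frac{b+a}{b-a}\,v. \tag{14}$$

### Proof of Proposition 1

Take $x^*=0$ and put $Q_n=\|X_n+\sigma_n\mathcal N_n\|/\|X_n\|$.

1. Let $g(t_n)$ be the stored value of the parent, so that $t_n\ge\|X_n\|$. The offspring has value at most $g(KQ_n\|X_n\|)$. Hence $t_{n+1}\le t_n\min\{1,KQ_n\}$. By isotropy, the conditional law of $Q_n$ given the past is that of $\|e_1+\sigma\mathcal N_0\|$, so the $Q_n$ are i.i.d. The law of large numbers gives Eq. 2. The rate is positive because $P(KQ_0<1)>0$.

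2. Give the initial point the noise value $m$. Give an offspring the noise value $m$ if $Q_n<1/K$, and $M$ otherwise. By induction, every parent has noise value $m$, and an offspring is accepted exactly when $Q_n<1/K$. Thus $\ln\|X_n\|$ decreases in iteration $n$ by $G_n=\ln(1/Q_n)1_{\{Q_n<1/K\}}$.

For $r\le1$, the event $Q_n<r$ forces $\mathcal N_n$ to make an angle at most $\arcsin r$ with $-X_n$. By Eq. 13, its conditional probability is at most $r^{d-1}/2$. So the $G_n$ have uniformly bounded second moments, and
$$E(G_n\mid\text{past})\le\frac{K^{1-d}}2\Big(\ln K+\frac1{d-1}\Big).$$
The strong law for martingales concludes the proof. □

### Proof of Lemma 1

Sum Eq. 14 over the coordinates, with $b_i-a_i=1$ and $y=x^*$. This gives
$$\|x'-x^*\|_A^2-\|x-x^*\|_{\bar B}^2=\tfrac14\|S(z-z')\|^2-\|x^*-z\|^2.$$
If $x'$ wins, the left side is nonpositive by Eq. 7. Exchanging $z$ and $z'$ exchanges $x$ and $x'$, which gives the second claim. □

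### Proof of Lemma 2

Suppose that both (i) and (ii) fail. For $z\in\mathbb R^d$, let $r(z)$ be the smallest radius with $\mu(\mathbb B(z,r(z)))\ge p$. This measure equals $p$, because $\mu$ is absolutely continuous. The function $r$ is 1-Lipschitz, and $r>\rho_0$ because (i) fails. Put $R=2d+4$. We bound the integral
$$I=\int_{\{r\le R\}}r(z)^{-d}\,dz$$
from below and from above.

*Step 1: a lower bound.* Fix $y\in\mathbb B(0,1)$ and a unit vector $u$, and put $\psi(t)=r(y+tu)$. Then $\psi(0)>0$ and $\psi(t)\le t+2$. Let $t_0$ be the first $t\in[0,2d]$ with $\psi(t)=t$, and let $t_0=2d$ if there is none. In both cases, $\psi(t)\ge t$ on $[0,t_0]$ and $\psi(t_0)\le(1+1/d)t_0$.

For $t\in[(1-1/d)t_0,t_0]$, the Lipschitz property gives
$$t\le\psi(t)\le(1+2/d)t_0\le R.$$
Consequently,
$$d\int_0^\infty1_{\{t\le\psi(t)\le R\}}\frac{t^{d-1}}{\psi(t)^d}\,dt\ \ge\ \frac{1-(1-1/d)^d}{(1+2/d)^d}\ \ge\ \frac{1-1/e}{e^2}\ >\ \frac1{12}.$$
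Integrating over $u$ in polar coordinates, we obtain
$$\int1_{\{\|z-y\|\le r(z)\le R\}}\,r(z)^{-d}\,dz\ge\frac{\omega_d}{12}.$$
Now integrate over $y$ with respect to $\mu$. For fixed $z$, the set of $y$ with $\|z-y\|\le r(z)$ has measure $p$. Fubini's theorem gives
$$pI\ge\omega_d/12. \tag{15}$$

*Step 2: an upper bound.* For $\rho\in[\rho_0,R]$, the closed set $T_\rho=\{r\le\rho\}$ consists of the centers of the balls of radius $\rho$ with measure at least $p$. Since (ii) fails, its image under $S$ has diameter at most $2(1+1/d)\rho$. By the isodiametric inequality,
$$\operatorname{vol}T_\rho\le\frac{e\,\omega_d\,\rho^d}{\det S}.$$
Writing $r^{-d}=R^{-d}+d\int_r^R\rho^{-d-1}d\rho$, we get
$$I=\frac{\operatorname{vol}T_R}{R^d}+d\int_{\rho_0}^R\frac{\operatorname{vol}T_\rho}{\rho^{d+1}}\,d\rho\le\frac{e\,\omega_d}{\det S}\Big(1+d\ln\frac R{\rho_0}\Big).$$
By Eq. 9, $pI\le e\,\omega_d/33<\omega_d/12$. This contradicts Eq. 15. □

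### Proof of Theorem 1

Consider a phase with $\|x^*\|\le1/2$. The small ball $E=\mathbb B(x^*,\rho_0/d)$ is initially contained in $V$.

*Step 1: the list contains a good point.* Suppose that a ball of radius $\rho$ is removed after a duel. By Lemma 1, the distance from its center to $x^*$ exceeds $(1+1/d)\rho\ge\rho+\rho_0/d$. So this ball does not meet $E$.

Each removal multiplies the volume of $V$ by at most $1-p$, and $(1-p)^N<(\rho_0/d)^d$. The final $V$ therefore cannot contain $E$. Hence some ball removed in case (i) meets $E$. Its center $z^*$ belongs to $L$ and satisfies $\|z^*-x^*\|\le2\rho_0$.

*Step 2: the good point is never deleted.* If $w$ wins against $z^*$, then Eqs. 7 and 8 give $\|w-x^*\|\le\Gamma\|z^*-x^*\|$. So $\|w-z^*\|\le2(\Gamma+1)\rho_0$, and such a pair is never played. At the end, every point of $L$ is within $2(\Gamma+1)\rho_0$ of $z^*$. The returned point is therefore within
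$$2(\Gamma+2)\rho_0\le4\Gamma\rho_0=1/4$$
of $x^*$. The radius has been halved.

*Step 3: conclusion.* By Eq. 8, the first phase can use the ball of radius $\sqrt2KR_0$ around $x_0$. Applying Eq. 8 again after $k$ phases gives Eq. 10.

Each repetition in the first part of a phase causes at most one duel, either at once or when its list entry is deleted. A phase thus uses at most $2N$ evaluations. Since $1/\det S\le\sqrt eD$, we have $2N\le Cd^2\ln^2(2dK)D$. Recommending the current center gives the stated rate. □

The proof of Theorem 3 also uses the following observation. Whatever the outcomes of the duels, even if they violate Eq. 7, a phase is well defined and uses at most $2N$ evaluations. In the coordinates of the phase, all evaluated points and the returned point lie in $\mathbb B(0,4d+10)$. This holds because the centers in Lemma 2 have norm at most $2d+5$, and $a_i+b_i\ge1$.

### Proof of Theorem 2

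The proof requires a Gaussian computation.

**Lemma 3.** *Let $0<a_i\le b_i$, $h_i=2a_ib_i/(a_i+b_i)$ and $D_1=\prod_i\varphi(b_i/a_i)$. Let $Y$ have independent centered Gaussian coordinates with variances $(1/a_i-1/b_i)/4$. Put*
$$U(x)=\sum_i\big[a_i(x_i-Y_i)^2-h_ix_i^2\big],\qquad W(x)=\sum_i\big[h_ix_i^2-b_i(x_i-Y_i)^2\big].$$

1. *The expectations $Ee^{U(x)}$ and $Ee^{W(x)}$ do not depend on $x$, and their product is $1/D_1$.*
2. *For all $x,x'$, we have $Ee^{(U(x')+W(x))/2}\le1/D_1$.*

**Proof.** By independence, it suffices to treat one coordinate. If $a=b$, then $U=W=0$. Otherwise let $\nu=(b-a)/(4ab)$ be the variance and let $s=2\sqrt{ab}/(a+b)$. For $2t\nu<1$,
$$Ee^{t(x-Y)^2}=(1-2t\nu)^{-1/2}\exp\frac{tx^2}{1-2t\nu}. \tag{16}$$
Taking $t=a$ and $t=-b$ gives $Ee^{U(x)}=\sqrt{2b/(a+b)}$ and $Ee^{W(x)}=\sqrt{2a/(a+b)}$. Their product is $s$, which proves part 1.

For part 2, write $x=o+v$ and $x'=o-v$, so that $h(x^2-x'^2)/2=2hov$. Use Eq. 14, and then Eq. 16 with $t=-(b-a)/2$, for which $1-2t\nu=s^{-2}$. This gives
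$$Ee^{(U(x')+W(x))/2}=s\exp\Big(2hov+\frac{2ab\,v^2}{b-a}-\frac{(b-a)s^2z^2}2\Big).$$
Substituting $z$ from Eq. 14 reduces the exponent to $-(b-a)s^2o^2/2\le0$. □

**Proof of Theorem 2.** Choose coordinates with $A=I$ and $B=\operatorname{diag}(\kappa_i)$. We construct an optimum with $\|x^*\|\le2\sqrt{2d}$. A change of scale then places it in the unit ball. Put $p=11/\Delta\le1/2$.

Call a coordinate *active* if $\kappa_i>(1+1/d)^2$. For active coordinates, set $a_i=1+1/d$ and $b_i=\kappa_i/(1+1/d)$. For the others, set $a_i=b_i=1$. By Eq. 6, $D_1\ge D/e$. Define
$$\ell(x,y)=\sum_ia_i(x_i-y_i)^2+1,\qquad u(x,y)=\sum_ib_i(x_i-y_i)^2-1.$$

*Step 1: hiding at one scale.* A *query* is a pair of points in case (a), and a single point in cases (b) and (c). In each case we define a random vector $Y$ with $\|Y\|^2\le2d$ that vanishes on inactive coordinates. We also define when a query is *hidden*, and show that a fixed query fails to be hidden with probability at most $p$.

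In cases (a) and (b), let $Y$ be the Gaussian vector of Lemma 3, conditioned on $\|Y\|^2\le2d$. Before conditioning, $E\|Y\|^2\le d/4$. So conditioning multiplies probabilities by at most $8/7$.

(a) Name the two points $x,x'$ so that $\sum_ih_ix_i'^2\le\sum_ih_ix_i^2$, breaking ties by the order of submission. Call $x'$ the *designated winner*. The pair is hidden if $\ell(x',Y)<u(x,Y)$. Otherwise $U(x')+W(x)\ge-2$. By Markov's inequality and Lemma 3, this has probability at most $\frac87e/D_1\le11/D$.

(b) Choose $t$ such that $e^{-t}Ee^{U}=e^{t}Ee^{W}=D_1^{-1/2}$, and put $\Psi(x)=\sum_ih_ix_i^2+t$. The point $x$ is hidden if
$$\ell(x,Y)\le\Psi(x)\le u(x,Y). \tag{17}$$
Otherwise $U(x)>t-1$ or $W(x)>-t-1$. This has probability at most $\frac87\cdot2e\,D_1^{-1/2}\le11D^{-1/2}$.

(c) Put $\kappa'=K^2/(1+1/d)^3$. We have $\kappa'>1$, since otherwise $D\le K^d\le e^{3/2}<22$. So all coordinates are active, with common values $a,b$. Let $Y$ be uniform on the sphere of radius $\sqrt{2d}$. Put
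$$\tau=\frac{\kappa'-1}{\kappa'+1},\qquad Q=\|x\|^2+2d,\qquad\Psi(x)=a(1+\tau)Q+1,$$
and define hidden points by Eq. 17.

If $|\langle x,Y\rangle|\le\tau\|x\|\|Y\|$, then $(1-\tau)Q\le\|x-Y\|^2\le(1+\tau)Q$. Since $b(1-\tau)=(1+1/d)a(1+\tau)$ and $Q/d\ge2$, Eq. 17 follows. By Eqs. 13 and 6, the exceptional probability is at most
$$(1-\tau^2)^{(d-1)/2}=\varphi(\kappa')^{1-d}\le e^{3/2}D^{-(1-1/d)}\le p.$$

*Step 2: hiding at all scales.* Let $Y^0,Y^1,\dots$ be independent copies of $Y$, independent of the seed of the algorithm. With $\theta=1/(4dK)$, set
$$c_j=\sum_{k<j}\theta^kY^k,\qquad x^*=\lim_jc_j,\qquad x^{(j)}=\theta^{-j}(x-c_j).$$
Then $\theta^{-j}(x-x^*)=x^{(j)}-Y^j-w$, where $w$ vanishes on inactive coordinates and $\|w\|\le2\theta\sqrt{2d}$. In particular, $(d+1)K^2\|w\|^2\le1$. On active coordinates we apply
$$\frac{v^2}{1+1/d}-dw_i^2\le(v-w_i)^2\le(1+1/d)v^2+(d+1)w_i^2.$$
This yields, for all $x$ and $j$,
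$$\|x-x^*\|_A^2\le\theta^{2j}\ell(x^{(j)},Y^j),\qquad\|x-x^*\|_B^2\ge\theta^{2j}u(x^{(j)},Y^j). \tag{18}$$

A query $q$ is *hidden at level $j$* if its image under $x\mapsto x^{(j)}$ is hidden with respect to $Y^j$. Let $J=J(q)$ be the first such level. We define the noise as follows.

- In case (a), the designated winner $x'$ at level $J$ receives the value $g(\|x'-x^*\|_A)$, and the other point $x$ receives $g(\|x-x^*\|_B)$. By Eq. 18, $x'$ wins strictly.
- In cases (b) and (c), the value at $x$ is $g\big(\theta^J\sqrt{\Psi(x^{(J)})}\big)$. By Eqs. 17 and 18, it satisfies Eq. 4. It is a fixed function of $x$ once the $Y^j$ are drawn.

If $J=\infty$, every point $x$ of the query receives $g(\|x-x^*\|_A)$. For finite $J$, the answer seen by the algorithm depends only on $q$, $J$ and $c_J$.

*Step 3: each level takes a long time.* After every query, insert the current recommendation as an additional query whose answer is ignored. In case (a), pair it with itself. Let $q_1,q_2,\dots$ be the resulting sequence. Let $T_j$ be the first index $n$ with $J(q_n)\ge j$, and let $\mathcal G_j$ be the σ-algebra generated by the seed and $Y^0,\dots,Y^{j-1}$.

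Fix $j$, and consider the modified run in which the answer seen by the algorithm is computed with $\min\{J,j\}$ in place of $J$. If this answer is undefined, because $\Psi$ is negative, use $g(0)$. The modified run is $\mathcal G_j$-measurable. It produces the same queries as the true run up to and including index $T_{j+1}$. In particular, $T_j$ is $\mathcal G_j$-measurable.

Let $t=\lfloor1/(2p)\rfloor\ge1/(4p)$. If $T_j<\infty$ and $T_{j+1}<T_j+t$, then one of the $t$ queries of the modified run with indices $T_j,\dots,T_j+t-1$ is not hidden at level $j$. Since $Y^j$ is independent of $\mathcal G_j$, Step 1 bounds the conditional probability of this event by $tp\le1/2$.

Apply the strong law for martingales to the indicators of the events $\{T_j=\infty\text{ or }T_{j+1}\ge T_j+t\}$. Almost surely,
$$\liminf_j\frac{T_j}j\ge\frac t2\ge\frac1{8p},\qquad\text{and hence}\qquad\limsup_n\frac{J(q_n)}n\le8p.$$

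*Step 4: conclusion.* The recommendation $X_n$ occurs in a query of index at most $2n$. If that query is hidden at level $J$, then $u(X_n^{(J)},Y^J)\ge\ell(X_n^{(J)},Y^J)\ge1$. Eq. 18 gives $\|X_n-x^*\|_B\ge\theta^J$. Therefore, almost surely,
$$\liminf_n\frac1n\ln\|X_n-x^*\|\ge-16p\ln\frac1\theta=-\frac{176\ln(4dK)}\Delta.$$
By Fubini's theorem, there is a fixed sequence $(Y^j)_j$ for which this holds for almost every seed. That sequence defines the required optimum and noise. □

### Proof of Corollary 1

Part 1 follows from Theorems 1 and 2(a). Part 2 follows from Theorems 1 and 2(c), because $D^{1/d}\le K$.

For part 3, recall that $K\le2D$. If $D$ is polynomially bounded, so is $1/\gamma_{\rm all}$, by Theorem 1. Conversely, Theorem 2(b) shows that either $D<22^2$ or $\sqrt D\le176\ln(8dD)/\gamma_{\rm all}$. So a polynomial bound on $1/\gamma_{\rm all}$ gives one on $D$. For Eq. 1, $\ln D=d\ln\cosh(\ln K)$, which is $O(\ln d)$ exactly when $\ln K=O(\sqrt{\ln d/d})$. □

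### Proof of Theorem 3

*Step 1: the algorithm.* Fix a dense sequence $z_1,z_2,\dots$ in $\mathbb R^d$. A *guess* is a tuple $(A',B',x_0,R_0)$ with rational entries, where $A'\preceq B'$ are positive definite and $R_0>0$. We write $K'$ for the value of $K$ associated with $A',B'$.

For each $j\ge1$, a process $P_j$ goes through an enumeration of the guesses with $D(A',B')\le e^j$. It runs the algorithm of Theorem 1 with its current guess. After phase $k$, it evaluates the center $c_k$ and its next unused point of the dense sequence. Put $R_k=2K'\sqrt d\,R_02^{-k}$. The process moves on to the next guess if some point $z_i$ that it has evaluated so far satisfies
$$\mathcal F(z_i)\le\mathcal F(c_k)\quad\text{and}\quad\|z_i-c_k\|_{A'}>(K'+1)R_k. \tag{19}$$
Here $\mathcal F$ refers to the stored values.

The processes are interleaved. In round $t=1,2,\dots$, every $P_j$ for which $j^2$ divides $t$ makes one evaluation. After $t$ rounds, $P_j$ has made $\lfloor t/j^2\rfloor$ evaluations out of at most $2t$.

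Now assume Eq. 11, and consider $j=\lfloor\ln D\rfloor+1$, so that $D<e^j\le eD$.

*Step 2: some guess is never rejected.* By continuity of $D$, there are rational $A'\preceq A$ and $B'\succeq B$ with $D(A',B')\le e^j$. Choose rational $x_0$ and $R_0$ with $\|x_0-x^*\|_{A'}\le R_0$. By the observation after the proof of Theorem 1, we can take $R_0$ so small that all duel points and all centers satisfy $\|x-x^*\|_{B'}<r_0$. Eq. 7 then holds with $A',B'$ in every duel, and so $\|c_k-x^*\|_{A'}\le R_k$.

If $\mathcal F(z_i)\le\mathcal F(c_k)$, Eq. 11 gives
$$\min\{\|z_i-x^*\|_A,r_0\}\le\|c_k-x^*\|_B<r_0.$$
Hence $\|z_i-x^*\|_{A'}\le\|c_k-x^*\|_{B'}\le K'R_k$, and Eq. 19 cannot hold. It follows that $P_j$ eventually keeps one guess forever, either this one or an earlier one.

*Step 3: any guess kept forever finds $x^*$.* By the same observation, its centers satisfy $\|c_{k+1}-c_k\|=O(2^{-k})$. They therefore converge to some $y$, with $\|c_k-y\|=O(2^{-k})$.

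Suppose that $y\ne x^*$. By Eq. 11, there is $\varepsilon\in(0,r_0]$ with $\mathcal F(c_k)\ge g(\varepsilon)$ for all large $k$. The process eventually evaluates some $z_i\ne y$ with $\|z_i-x^*\|_B\le\varepsilon$, and then $\mathcal F(z_i)\le g(\varepsilon)$. Eq. 19 holds for large $k$, which is a contradiction. So $y=x^*$.

*Step 4: the rate.* By Eq. 6, every guess of $P_j$ has $K'\le2e^j$. A phase, with its two additional evaluations, therefore costs $P_j$ at most $Cd^2\ln^2(2dD)D$ evaluations. The interleaving multiplies this cost by at most $2j^2\le C\ln^2(2dD)$, asymptotically.

Once $c_k$ has been evaluated, the best-ranked point satisfies $\mathcal F(X_n)\le\mathcal F(c_k)$. For large $k$, Eq. 11 gives $\|X_n-x^*\|_A\le\|c_k-x^*\|_B=O(2^{-k})$. This proves the stated rate. □

### Proof of Theorem 4

*Step 1: the directions cover the sphere.* Put $\varepsilon=\sqrt{2-1/d}\,/K$. The unit sphere has a net of mesh $\varepsilon/d$ with at most $(1+2d/\varepsilon)^d\le(3dK)^d$ points. The unit vectors within distance $\varepsilon_1=(1-1/d)\varepsilon$ of a net point form a cap of angular radius $\vartheta<\pi/2$. Since $(1-1/d)^2\sqrt2/K\le\varepsilon_1\le\sqrt2/K$,
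$$\sin\vartheta=\varepsilon_1\sqrt{1-\varepsilon_1^2/4}\ge(1-1/d)^2\beta.$$
By Eq. 13, this cap has measure at least $\beta^{d-1}/(2e^2d)\ge\beta^{d-1}/(15d)$. A union bound shows that, with probability at least $1-\eta$, each of these caps contains some $u_i$. On this event, every unit vector $w$ is within distance $\varepsilon$ of some $u_i$, that is,
$$1-\langle u_i,w\rangle\le\frac{1-1/(2d)}{K^2}. \tag{20}$$

*Step 2: one generation.* Let $R=\|X-x^*\|\le r$, and let $R'$ be the distance after the update. If $R\le(1-2\delta)r$, then $R'\le(1-\delta)r\le(1-\delta^2)r$.

Otherwise put $w=(x^*-X)/R$. For a unit vector $v$,
$$\|X+rv-x^*\|^2=(r-R)^2+2rR\,(1-\langle v,w\rangle).$$
The squared distance of the selected offspring is at most $K^2$ times that of the offspring given by Eq. 20. Since $(r-R)^2/(2rR)\le4\delta^2$, the selected direction $u$ satisfies
$$1-\langle u,w\rangle\le1-\frac1{2d}+4K^2\delta^2\le1-\frac1{4d}.$$
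Thus $\langle u,w\rangle\ge2\delta$, and
$$R'^2=R^2-2\delta rR\langle u,w\rangle+\delta^2r^2\le r^2\big(1-4\delta^2(1-2\delta)+\delta^2\big)\le(1-\delta^2)^2r^2.$$
The invariant is preserved. Each generation uses $\lambda$ evaluations, which gives the rate $\delta^2/\lambda$.

*Step 3: comparison with $D$.* With $\kappa=K^2$,
$$\beta^{-2}=1+\frac{(\kappa-1)^2}{2\kappa-1}\le1+\frac{(\kappa-1)^2}{\kappa}\le\Big(1+\frac{(\kappa-1)^2}{4\kappa}\Big)^4=\varphi(\kappa)^8.$$
Raising both sides to the power $d/2$ gives $\beta^{-d}\le D^4$. □
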